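# CONDITIONAL LOWER BOUNDS FOR FIRST ORDER STOCHASTIC DOMINANCE EFFICIENCY TESTS UNDER DIVERSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuosmanen (2001) replaced the enumeration of return rankings by a 0-1 program for testing *First order Stochastic Dominance* (FSD) efficiency, and asked for faster methods. We study how much faster they can be in the worst case. With $m$ periods and a fixed number $n$ of securities, the evaluated portfolio included, enumeration takes $O(m^{2n-2}\log m)$ operations. We prove that the exponent $2n-2$ is optimal for every $n\ge2$, with or without short-selling, unless satisfiability of CNF formulas with clauses of unbounded width, and subexponentially many of them, can be decided exponentially faster than by exhaustive search. If $n$ is part of the input and the weights may be linearly restricted, improving the factor $m!$ to $(m!)^{1-\varepsilon}$ is equivalent to such a speed-up for arbitrary Boolean circuits. Without such restrictions, a factor $(m!)^{1/2+o(1)}$ suffices when $n\le m^{1+o(1)}$ or short-selling is allowed.

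**Key Words**

Stochastic Dominance, Portfolio Efficiency, Diversification, Computational Complexity, Satisfiability

**JEL Classification**: C61, C63, D81, G11

## 1. Introduction

Comparing two empirical return distributions by *First order Stochastic Dominance* (FSD) requires only sorting. Comparing one portfolio with all mixtures of $n$ securities is harder, because the ranking of the $m$ periods changes with the weights. Kuosmanen (2001, 2004) resolved this difficulty by describing the set of unsorted return vectors that dominate a given one. For the second order criterion this gives a Linear Program (LP). For FSD it gives a 0-1 program with $m^2$ binary variables, proposed as an alternative to trying all $m!$ rankings. The 2001 paper leaves faster strategies as an open task.

Later work developed relaxations, cuts and new formulations for FSD constraints (Noyan, Rudolf, and Ruszczyński, 2006; Luedtke, 2008), a test of FSD optimality (Kopa and Post, 2009), and penalty methods (Norkin and Pichler, 2023). The closest hardness result we know is the NP-hardness of portfolio choice under a Value-at-Risk constraint (Benati and Rizzi, 2007), which is an FSD constraint with a two-point benchmark. NP-hardness says nothing about a fixed number of securities, and it does not distinguish $2^m$ from $m!$.

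This paper addresses both points. A fixed number $n$ of securities can produce only $O(m^{2n-2})$ rankings (Cover, 1967), and a routine sweep tests efficiency in about that time. Our main result, Theorem 5, is that *no algorithm has a smaller exponent, for any $n\ge2$*, under a hardness assumption on satisfiability stated in Section 2. Theorem 6 shows that, with many securities and linear restrictions on their weights, improving on $m!$ by a fixed power is equivalent to doing the same for exhaustive search on Boolean circuits. Theorem 7 gives a square-root saving in markets without such restrictions, when $n\le m^{1+o(1)}$ or short-selling is allowed.

Several ingredients have precedents. Deriving polynomial lower bounds by splitting the variables of a formula is due to Williams (2005) and Pătraşcu and Williams (2010). Storing truth values as residues modulo primes goes back to Stockmeyer and Meyer (1973). Triple crossings of lines and coverings by strips are familiar sources of hardness in geometry (Gajentaan and Overmars, 1995). Our contribution is to make $m$ periods test about $m^2$ values of each weight, and to let all the weights interact without adding securities.

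Section 2 gives the notation, the upper bound and the assumptions. Section 3 constructs sections of the FSD dominating set that encode a formula. Section 4 derives the consequences for efficiency tests, Section 5 gives a numerical example, and Section 6 concludes.

## 2. Preliminaries

Let $Y$ be an $m\times n$ matrix of returns with columns $y_0,\dots,y_d$, where $d=n-1\ge1$. As in test (7) of Kuosmanen (2001), the evaluated portfolio $y_0$ is one of the columns. The set $\Lambda$ of admissible weights consists of the vectors $\lambda=(\lambda_0,\dots,\lambda_d)$ that sum to one, with $\lambda\ge0$ unless short-selling is allowed. We write $e_0=(1,0,\dots,0)$. Logarithms have base 2.

For a vector $y$, let $F_y(x)=\#\{t: y_t<x\}$. For vectors of equal length, write $y\succeq b$ if $F_y\le F_b$ everywhere. Equivalently, $y\ge Pb$ for some permutation matrix $P$. Only finitely many levels matter:

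$$y\succeq b\iff F_y(x)\le F_b(x)\ \text{ for every entry } x \text{ of } b. \tag{1}$$

Indeed, if $x'$ is the smallest entry of $b$ with $x'\ge x$, the right-hand side gives $F_y(x)\le F_y(x')\le F_b(x')=F_b(x)$. If there is no such entry, $F_b(x)$ is the length of $b$.

**Definition 1:** Portfolio 0 is *FSD inefficient* if some $\lambda\in\Lambda$ satisfies $Y\lambda\succeq y_0$ and $\sum_t(Y\lambda)_t>\sum_t y_{0t}$. Otherwise it is *FSD efficient*.

The brute force strategy solves one LP for each $P$, and takes time $m!\,L^{O(1)}$ on an input of $L$ bits. For fixed $n$, a standard hyperplane arrangement argument does better.

**Theorem 1**: For fixed $n\ge2$, FSD efficiency can be decided with $O(m^{2n-2}\log m)$ arithmetic operations and comparisons, with or without short-selling.

**Proof**: In the $d$-dimensional space of weights, consider the $O(m^2)$ hyperplanes $\lambda_j=0$ and $(Y\lambda)_t=x$. Here $x$ is an entry of $y_0$ and $(Y\lambda)_t$ is not constant in $\lambda$.

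Fix $P$ and a closed orthant. The admissible $\lambda$ in that orthant with $Y\lambda\ge Py_0$ form a polyhedron containing no line. If it has a point with greater total return than $y_0$, then it has such a point at a vertex or on an unbounded edge. That point lies on a line cut out by $d-1$ of the hyperplanes (for $d=1$, the whole space).

There are $O(m^{2d-2})$ such lines. On each, sort the $O(m^2)$ crossings and traverse them in order. Maintain the counts $F_{Y\lambda}(x)$ and the number of violated conditions among (1) and the sign restrictions. Each hyperplane causes $O(1)$ updates. The total return is affine along the line, so each crossing point and each open interval is checked in $O(1)$ further operations. *Q.E.D.*

A *CNF formula* is a conjunction of $C$ clauses in $N$ Boolean variables. Each clause is a disjunction of literals on distinct variables, and its *width* is the number of literals. Our theorems are unconditional reductions. To read them as lower bounds we use one of the following assumptions, neither of which bounds the width.

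**Assumption A** (Cygan *et al.*, 2016): There is no $\delta>0$ such that CNF satisfiability is decidable in time $2^{(1-\delta)N}(N+C)^{O(1)}$.

**Assumption B**: There is no $\delta>0$ such that satisfiability of CNF formulas with $C\le2^{\delta N/\log N}$ is decidable in time $O(2^{(1-\delta)N})$.

The Exponential Time Hypothesis and its strong form, which concern *bounded* width, were refuted in October 2026, and we do not use them. Assumption A remains open (MIT Hardness Group *et al.*, 2026; Kundu *et al.*, 2026). Assumption B implies A, so it is formally stronger. To our knowledge it is also open, even if only polynomially many clauses are allowed.

## 3. FSD Dominating Sets

We first work with an external benchmark and free parameters. We then turn the parameters into portfolio weights and the benchmark into a security.

**Definition 2**: A *system* with $r$ periods consists of an affine map $f:\mathbb R^d\to\mathbb R^r$ with integer coefficients and a benchmark $b\in\mathbb Z^r$. It *accepts* $z$ if $f(z)\succeq b$, and *rejects* $z$ otherwise. It is *tight* on a set $Z$ if $F_{f(z)}(x)\ge F_b(x)$ for all $z\in Z$ and all entries $x$ of $b$.

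Tight systems can be *stacked*. Suppose that their values on $Z$ and their benchmark entries all lie in $[-B_0,B_0)$, with $B_0$ an integer. Add $2gB_0$ to the map and the benchmark of the $g$-th system, and concatenate. At a level belonging to one system, every other system contributes equally to both sides of (1). Hence the stack is tight on $Z$, and it accepts $z\in Z$ exactly when all its members do.

### *3.1 One parameter*

The first construction works like a vernier scale. Two rows of returns with slightly different spacings move in opposite directions, and together they resolve quadratically many positions.

**Theorem 2**: Let $K\ge2$ be an integer and $A,X\subseteq\{0,\dots,K-1\}$. There is a system in one parameter $w$, with $3K-1$ periods, that is tight on $[0,K^2-1]$ and has the following properties on that interval.

(a) Its values and benchmark entries lie in $[-K^3,K^3)$.

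(b) An integer $w=Ki+x$, with integers $0\le i,x<K$, is rejected if and only if $i\in A$ and $x\in X$.

(c) If $A=\varnothing$ and $X=\{0,\dots,K-1\}$, then $w$ is accepted if and only if it is an integer.

**Proof**: Put $a_i=1$ for $i\in A$ and $a_i=0$ otherwise. Take the returns

$$u_i=w-Ki-a_i\quad(0\le i\le K-1),\qquad v_j=\frac{Kj-w-1}{K-1}\quad(0\le j\le 2K-2).$$

For $0\le w\le K^2-1$ they lie in $[-K^2,K^2)$. Fix a level $x\in\{0,\dots,K-1\}$ and pair $u_i$ with $v_{i+x}$. Then

$$u_i<x\iff Ki+x>w-a_i,\qquad v_{i+x}<x\iff Ki+x<w+1.$$

So at least one member of each pair is below $x$, and both are exactly when $w-a_i<Ki+x<w+1$.

The second equivalence holds for every $v_j$, with $i=j-x$. The $x$ unpaired returns with $j<x$ have $Ki+x\le-1$, so they are below $x$. Those with $j\ge x+K$ have $Ki+x\ge K^2\ge w+1$, so they are not. Therefore

$$F_{(u,v)}(x)=K+x+\#\{i\in\{0,\dots,K-1\}:\ w-a_i<Ki+x<w+1\}. \tag{2}$$

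Choose $b$ with entries in $\{-K^2\}\cup X$ so that $F_b(x)=K+x$ for all $x\in X$. This is possible, with every $x\in X$ occurring in $b$, because $K+x$ is strictly increasing and less than $3K-1$. At the level $-K^2$ both counts vanish.

By (1) and (2), the system is tight, and it rejects $w$ exactly when $w-a_i<Ki+x<w+1$ for some $i$ and some $x\in X$. For integer $w$ this means $a_i=1$ and $w=Ki+x$, which gives (b). In case (c) it means that $(w,w+1)$ contains an integer. Finally, multiply the returns and the benchmark by $K-1$. This makes the coefficients integers and gives (a). *Q.E.D.*

### *3.2 From parameters to portfolios*

Adding the benchmark as a further security would raise the dimension by one, and so lose a factor $m^2$ in the lower bound. The next theorem avoids this loss.

**Theorem 3**: Let $M$ be a positive integer, and let $(f,b)$ be a system with $r$ periods that is tight on $Z=[0,2dM]^d$. There is a return matrix with $d+1$ securities and $m=2r+d+2$ periods such that, with or without short-selling:

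(a) If the system accepts a point of $[0,M]^d$, then portfolio 0 is FSD inefficient.

(b) If it accepts no point of $Z$, then portfolio 0 is the unique maximizer of expected utility for some strictly increasing utility function. In particular, it is FSD efficient.

**Proof**: Let $B=\max(1,\max_t|b_t|)$ and $H=10B$. Define

$$z(\lambda)=(HM\lambda_0,\ 2dM\lambda_2,\dots,\ 2dM\lambda_d),\qquad c=f(z(e_0))\in\mathbb Z^r,$$

$$h_t(\lambda)=\lambda_0b_t+(1-\lambda_0)\Big(c_t+\frac{2|b_t-c_t|}{H}\Big),\qquad t=1,\dots,r.$$

Give portfolio $\lambda$ three groups of returns:

(i) $E+f_t(z(\lambda))$ for $t=1,\dots,r$;

(ii) $E+h_t(\lambda)$ for $t=1,\dots,r$;

(iii) $\lambda_0,\ \lambda_1/2,\dots,\lambda_d/2$, and $(1-\lambda_0)H/(H-1)$.

The integer $E$ is chosen so that (i) and (ii) exceed 2 on the simplex of nonnegative weights. All returns are affine in $\lambda$, so they equal $Y\lambda$ for a matrix $Y$. For portfolio 0 the three groups are $E+c$, $E+b$ and $(1,0,\dots,0)$.

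Let $W$ be the part of the simplex where $\lambda_0\le1/H$. Then $[0,M]^d\subseteq z(W)\subseteq Z$, since $\lambda_1$ can take up the remaining weight. On $W$,

$$0\le h_t(\lambda)-c_t\le 3|b_t-c_t|/H. \tag{3}$$

No entry $x$ of $b$ satisfies $c_t<x\le h_t(\lambda)$. Otherwise the integer $e=x-c_t\ge1$ would satisfy $10Be\le3|b_t-c_t|\le3(2B+e)\le9Be$. Hence

$$F_{h(\lambda)}(x)=F_c(x)\quad\text{for }\lambda\in W\text{ and every entry }x\text{ of }b. \tag{4}$$

(a) Take $\lambda\in W$ with $z(\lambda)$ accepted. Then $f(z(\lambda))\succeq b$, and $h(\lambda)\ge c$ by (3). In group (iii) the last return is at least 1, and the others are nonnegative and not all zero. Thus $Y\lambda\succeq y_0$, with a strictly greater total.

(b) Let $\Gamma=rm+1$ and

$$U(v)=(m+1)\Gamma\cdot\mathbf 1[v\ge0]+\Gamma\cdot\mathbf 1[v\ge1]+\sum_x\mathbf 1[v\ge E+x],$$

where $x$ runs over the distinct entries of $b$. Summed over the periods, the second term lies in $[0,m\Gamma]$ and the third in $[0,\Gamma-1]$. We compare the total utility of $\lambda\ne e_0$ with that of $e_0$.

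If some weight is negative, then some return is negative. The first term loses at least $(m+1)\Gamma$, which is more than the other two can gain.

If $\lambda\ge0$ and $1/H<\lambda_0<1$, every return in (iii) is below 1. The first term is unchanged, and the second loses $\Gamma$, which is more than the third can gain.

If $\lambda\in W$, exactly one return in (iii) is at least 1, and all are below 2. The first two terms are unchanged. By (4), the third changes by

$$\sum_x\big(F_b(x)-F_{f(z(\lambda))}(x)\big).$$

Every summand is nonpositive by tightness, and one is negative because $z(\lambda)$ is rejected.

In each case the total utility falls by at least 1. So $e_0$ remains the unique maximizer for the strictly increasing function $U(v)+\arctan(v)/(4m)$. *Q.E.D.*

### *3.3 Several parameters*

Theorem 2 tests a single linear form, whereas a clause may involve information held in all $d$ parameters. We therefore store the variables so that one linear form with small coefficients reveals everything a clause needs.

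**Theorem 4**: Fix $d\ge1$. Given a CNF formula with $N$ variables and $C\ge1$ nonempty clauses of width at most $k$, one can construct a return matrix with $d+1$ securities and

$$m\le C\,(4N^2)^k\,2^{N/(2d)+O(N/\log N)}$$

periods, with the following properties. If the formula is satisfiable, portfolio 0 is FSD inefficient. If not, the conclusion of Theorem 3(b) holds. The entries are integers of $O(\log m)$ bits, and the construction takes time $m\,N^{O(1)}$. For $d=1$ one can achieve $m=O(C\,2^{N/2})$, whatever the width.

**Proof**: We may assume that $N$ is large. Put $s=\lceil2\log N\rceil$ and $\ell=\lceil N/(ds)\rceil$. Distribute the variables among $d\ell$ blocks of at most $s$ variables, and assign $\ell$ blocks to each of the parameters $z_1,\dots,z_d$. Let $j(\beta)$ be the index of the parameter holding block $\beta$.

Give the blocks *distinct* primes $p_\beta\in(2^s,2^{s+1})$. By Chebyshev's estimates there are enough such primes, and $N^2<p_\beta<4N^2$. An integer vector $z$ now defines a truth assignment: block $\beta$ reads its values from the low-order binary digits of $z_{j(\beta)}\bmod p_\beta$. By the Chinese Remainder Theorem, every assignment arises from an integer point of $[0,M]^d$, where

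$$M=2^{(s+1)\ell}=2^{N/d+O(N/\log N)}.$$

Let $Z=[0,2dM]^d$ and $K_0=\lceil\sqrt{2dM+1}\,\rceil$. For each $j$, take the system of Theorem 2(c) with $K=K_0$ and $w=z_j$. Together these $d$ systems accept exactly the integer points of $Z$.

Next consider a clause. Let $\mathcal B$ be the set of blocks it touches, and put

$$Q=\prod_{\beta\in\mathcal B}p_\beta\le(4N^2)^k,\qquad w(z)=\sum_{\beta\in\mathcal B}\frac{Q}{p_\beta}\,z_{j(\beta)}.$$

For integer $z$ and $\beta\in\mathcal B$,

$$w(z)\equiv (Q/p_\beta)\,z_{j(\beta)}\pmod{p_\beta},$$

and $Q/p_\beta$ is invertible modulo $p_\beta$. So $w(z)\bmod Q$ determines every variable of the clause. Let $R$ be the set of residues modulo $Q$ for which the clause is false.

Apply Theorem 2 to $w(z)$ with $K=QK_0$, $A=\{0,\dots,K-1\}$ and $X=\{x: x\bmod Q\in R\}$. The range condition holds because $\sum_{\beta\in\mathcal B}1/p_\beta\le1$, so that $0\le w(z)\le2dMQ\le K^2-1$ on $Z$. Since $Q$ divides $K$, this system rejects an integer point of $Z$ exactly when its assignment falsifies the clause.

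Stack the $d+C$ systems. The result is tight on $Z$, has at most $3K_0\big(d+C(4N^2)^k\big)$ periods, and accepts exactly the integer points of $Z$ whose assignments satisfy the formula. Apply Theorem 3, and multiply all returns by $2H(H-1)$ to make them integers. Every $K$ used is at most $m$, and $M\le m^2$. Hence $B$, $H$, $c$ and the least admissible $E$ are polynomially bounded in $m$, and so are the entries. Each entry takes $N^{O(1)}$ time to produce.

For $d=1$ there is a simpler encoding. Assume that $N$ is even, take $M=2^N$ and $K=2^{N/2+1}$, and read the variables from the $N$ low-order binary digits of $z=Ki+x$. Each digit is a function of $i$ alone or of $x$ alone. So a clause is false exactly on a set of the form $\{i\in A,\ x\in X\}$. Stack one system of type (b) for each clause and one of type (c), and finish as before. *Q.E.D.*

## 4. FSD Efficiency Tests

### *4.1 A fixed number of securities*

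**Theorem 5**: Fix $n\ge2$ and $\varepsilon>0$. Suppose that FSD efficiency, with or without short-selling, can be decided in time $O(m^{2n-2-\varepsilon})$ for integer returns of $O(\log m)$ bits. Then Assumption B is false. If $n=2$, Assumption A is false as well.

**Proof**: We may assume that $\varepsilon\le1$. For $n=2$, the last part of Theorem 4 decides any CNF formula in time $2^{(1-\varepsilon/2)N}(N+C)^{O(1)}$.

For general $n=d+1$, let $\delta>0$ be small, let $C\le2^{\delta N/\log N}$, and put $k=\lceil\sqrt\delta\,N/\log N\rceil$. We apply the width reduction of Schuler (2005). While some clause has more than $k$ literals, branch in two ways: either shorten it to its first $k$ literals, or set those literals to false and simplify. The original formula is satisfiable exactly when one of the final formulas is.

A branch has at most $C$ steps of the first kind and at most $N/k$ of the second, and it is determined by the positions of the latter. For large $N$, the number of final formulas is therefore at most

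$$(C+N+1)^{N/k}\le2^{2\sqrt\delta N}.$$

Each final formula has width at most $k$. Unless it is trivially true or false, Theorem 4 turns it into an efficiency test with

$$\log m\le\Big(\frac1{2d}+2\sqrt\delta+o(1)\Big)N.$$

Since $2d-\varepsilon\ge1$, building and running this test costs $m^{2d-\varepsilon}2^{o(N)}$. The logarithm of the total time is thus at most

$$\Big(1-\frac{\varepsilon}{2d}+(4d+2)\sqrt\delta+o(1)\Big)N.$$

For small enough $\delta$ and large $N$, this is less than $(1-\delta)N$. *Q.E.D.*

**Corollary**: Under Assumption B, the exponent in Theorem 1 is optimal for every fixed $n\ge2$. For $n=2$, Assumption A suffices.

By Theorem 3(b), the same lower bound applies to deciding whether a portfolio is optimal for some strictly increasing utility function, the kind of question studied by Kopa and Post (2009).

### *4.2 Many securities*

Now let $n$ be part of the input. We first allow *linear restrictions*: $\Lambda$ may be any subset of the simplex that contains $e_0$ and is given by a list of rational linear inequalities. Brute force still takes time $m!\,L^{O(1)}$.

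**Theorem 6**: The following conditions are equivalent:

1) For some $\varepsilon>0$, FSD efficiency under linear restrictions is decidable in time $(m!)^{1-\varepsilon}L^{O(1)}$.

2) For some $\delta>0$, satisfiability of Boolean circuits with $N$ inputs and $S$ gates is decidable in time $2^{(1-\delta)N}(N+S)^{O(1)}$.

In particular, condition 1 contradicts Assumption A.

**Proof**: Assume 2. A permutation can be indexed by $\lceil\log m!\rceil$ bits, and Linear Programming takes polynomial time. So we can build, in time $L^{O(1)}$, a circuit that reads $P$ and decides whether some $\lambda\in\Lambda$ satisfies $Y\lambda\ge Py_0$ with a greater total return. This gives 1.

Assume 1, and take a circuit consisting of NAND gates. Put

$$s=\lfloor\log(N/\log N)\rfloor,\qquad D=2^s,\qquad q=\lceil N/s\rceil\ge D.$$

Regard the input as $q$ words with values in $\{0,\dots,D-1\}$. There are at most $\binom{q+D-1}{q}\le4^q$ multisets of word values. We build one efficiency test for each multiset $b=(b_1,\dots,b_q)$.

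Write $\tau=1-\lambda_0$. Introduce variables $\mu_{tv}\ge0$, for each word $t$ and value $v$, with $\sum_v\mu_{tv}=\tau$. Represent a bit of word $t$ by the sum of $\mu_{tv}$ over those $v$ in which that bit is 1. For a gate with inputs $a,a'$, introduce a variable $g\ge0$ with

$$g\ge\tau-a,\qquad g\ge\tau-a',\qquad g\le\tau,\qquad g\le2\tau-a-a'.$$

Require the output to equal $\tau$. Each $\mu_{tv}$ and each $g$, divided by $q+S$, is the weight of a security. These weights sum to at most $\tau$, and one further security takes the remainder. This defines $\Lambda$, which contains $e_0$. If $\tau=1$ and the input bits are 0 or 1, the restrictions force every gate to take its true value.

There are $m=q+4$ periods, with returns

(i) $\lambda_0,\ \tau,\ \tau/2$;

(ii) $2+\lambda_0b_t+\bar v_t$ for $t=1,\dots,q$, where $\bar v_t=\sum_v v\,\mu_{tv}$;

(iii) $qD^2+D+2-\lambda_0\sum_tb_t^2-\sum_{t,v}v^2\mu_{tv}$.

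On $\Lambda$ the groups lie in $[0,1]$, $[2,D+1]$ and $[D+2,\infty)$, respectively. So $Y\lambda\succeq y_0$ holds exactly when it holds within each group.

Suppose that $\lambda\ne e_0$ and $Y\lambda\succeq y_0$. Group (i) must contain a return of at least 1, which forces $\tau=1$. Group (ii), group (iii) and Jensen's inequality then give, in this order,

$$\sum_t\bar v_t^{\,2}\ \ge\ \sum_tb_t^2\ \ge\ \sum_{t,v}v^2\mu_{tv}\ \ge\ \sum_t\bar v_t^{\,2}.$$

Hence every distribution $(\mu_{tv})_v$ has zero variance. The input bits are therefore 0 or 1, and they satisfy the circuit.

Conversely, a satisfying input whose words form the multiset $b$ gives a portfolio with $\tau=1$. It reproduces groups (ii) and (iii) of $y_0$ up to order, and it improves group (i) from $(1,0,0)$ to $(0,1,1/2)$.

Thus the circuit is satisfiable exactly when one of the $2^{o(N)}$ tests reports inefficiency. Each test has size $(N+S)^{O(1)}$ and $\log m!\le(1+o(1))N$. This gives 2. *Q.E.D.*

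Without linear restrictions and with fewer securities, $m!$ can be improved. We adapt the method that Impagliazzo *et al.* (2014) used for 0-1 programs, which combines meeting in the middle with the divide-and-conquer of Bentley (1980).

**Theorem 7**: Let $\Lambda$ be as in Section 2. If $n\le m^{1+o(1)}$, or if short-selling is allowed, then FSD efficiency is decidable in time $(m!)^{1/2+o(1)}L^{O(1)}$.

**Proof**: Suppose first that short-selling is prohibited. For each $P$ consider

$$\max\Big\{\sum_t\sigma_t\ \Big|\ Y\lambda-\sigma=Py_0,\ \ \sum_j\lambda_j=1,\ \ \lambda\ge0,\ \sigma\ge0\Big\}. \tag{5}$$

The feasible set is bounded. The constraint matrix has rank $m+1$ and does not depend on $P$. So portfolio 0 is inefficient exactly when, for some $P$ and some basis, the basic solution is nonnegative and has a positive objective value. There are at most $\binom{n+m}{m+1}\le(e(1+n/m))^{m+1}=(m!)^{o(1)}$ bases. For a fixed basis, the requirement consists of $h=m+2$ linear inequalities in $Py_0$, one of them strict.

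Fix also which entries of $y_0$ go to the first $\lceil m/2\rceil$ periods. There are at most $2^m$ choices. The inequalities now read $\alpha_i\le\beta_i$ (one of them $\alpha_i<\beta_i$), where $\alpha\in\mathbb Q^h$ depends only on the ordering of the first half and $\beta$ only on that of the second. List all $\alpha$ and all $\beta$, which makes $J\le2\lceil m/2\rceil!$ points. Replace each coordinate by its rank. Break ties by placing $\alpha$ first for a weak inequality and $\beta$ first for the strict one.

To find a pair with $\alpha<\beta$ in every coordinate, split the points at the median of the last remaining coordinate and recurse on both halves. Then recurse on the lower $\alpha$ points together with the upper $\beta$ points, dropping that coordinate. Stop when at most one point or no coordinate is left. In the latter case, succeed if both kinds of point are present.

Each subproblem is reached by a sequence of at most $\lceil\log J\rceil$ halvings and at most $h$ drops. A point belongs to at most one subproblem for each such sequence. The number of sequences is at most

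$$\binom{\lceil\log J\rceil+h+2}{h+1}=\big(O(\log m)\big)^{m+3}=(m!)^{o(1)}.$$

As $2^mJ\le(m!)^{1/2+o(1)}$, the bound follows.

If short-selling is allowed, keep at most $m+1$ securities with the same affine hull, and write each weight as a difference of two nonnegative variables. First solve (5) for $P=I$, which is feasible. If it is unbounded, portfolio 0 is inefficient. Otherwise the dual is feasible, so (5) is unbounded for no $P$, and the argument above applies. *Q.E.D.*

## 5. Illustrative Example

Take $K=2$ in Theorem 2(c). The returns are $(w,\ w-2,\ -w-1,\ 1-w,\ 3-w)$ for $0\le w\le3$. These are the mixtures of the two securities $(0,-2,-1,1,3)$ and $(3,1,-4,-2,0)$, with weight $w/3$ on the second. The benchmark is $b=(-4,-4,0,1,1)$.

**Table 1: Ranked returns, with shortfalls from the benchmark in bold**

| $w$ | Ranked returns | Dominates $b$ |
|---|---|---|
| 0 | −2, −1, 0, 1, 3 | yes |
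| 0.5 | −1.5, −1.5, 0.5, **0.5**, 2.5 | no |
| 1 | −2, −1, 0, 1, 2 | yes |
| 1.5 | −2.5, −0.5, **−0.5**, 1.5, 1.5 | no |
| 2 | −3, −1, 0, 1, 2 | yes |
| 2.5 | −3.5, −1.5, 0.5, **0.5**, 2.5 | no |
| 3 | −4, −2, 0, 1, 3 | yes |

The FSD condition alone thus imposes an integer constraint on the weight. With $K=40$, the same construction uses 119 periods and leaves exactly 1,600 dominating mixtures.

To see how two parameters interact, suppose that one block is stored in $z_1$ modulo 3 and another in $z_2$ modulo 5. The pair of residues $(1,2)$ occurs exactly when $5z_1+3z_2\equiv11\pmod{15}$. One system in $w=5z_1+3z_2$ removes all integer points with this pair and keeps all the others.

## 6. Concluding remarks

Under Assumption B, the number of attainable rankings gives the correct worst-case exponent for testing FSD efficiency with any fixed number of securities. No reformulation of the 0-1 program, and no other exact method, can then lower it. Under Assumption A, the same is true of the factor $m!$ when the number of securities is free and linear restrictions are allowed. The hard instances are artificial, so these results are compatible with good performance of integer programming on market data.

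Two questions remain. First, for $n\ge3$ we need Assumption B rather than A, because each literal of a clause costs a factor $4N^2$ in Theorem 4. An encoding with a constant factor per literal would remove this difference. Second, we have no lower bound matching Theorem 7, and we do not know whether time $2^{O(m)}L^{O(1)}$ is possible when $n\le m$ and there are no linear restrictions.
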